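# Distributed Methods for Nonmonotone Stochastic Variational Inequalities Can Converge to a Single Solution on a Denjoy–Carleman Class Exactly When the Class Is Quasianalytic

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider a Cartesian stochastic variational inequality over compact convex sets, with a map that need not be monotone. Each user sees only unbiased, bounded-variance samples of his own component of the map, and the users do not communicate. We ask when their decisions can be made to converge almost surely to a single solution. We introduce an *iterative Tikhonov search method* that achieves this for every continuous map definable in a polynomially bounded o-minimal structure. This includes all continuous semialgebraic maps and all real-analytic maps on boxes, without any assumption on the solution set. We then show that no distributed method achieves it for all smooth maps, even with three users, scalar decisions, convex costs and exact observations. For Denjoy–Carleman classes on cubes, with strongly log-convex weights, the two results match: a convergent distributed method exists if and only if the class is quasianalytic. The threshold is caused by the absence of communication, since a centralized method converges for every Lipschitz map. Our method uses random search, and we make no claim of practical efficiency.

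## I. Introduction

The Cartesian stochastic variational inequality problem $\mathrm{VI}(K,F)$ asks for a vector $x=(x_1,\dots,x_N)$ in $K=K_1\times\dots\times K_N$ such that

$$(y_i-x_i)^TF_i(x)\ge 0\qquad\text{for all } y_i\in K_i,\quad i=1,\dots,N, \tag{1}$$

where $F_i(x)=\mathbb E[f_i(x,\xi)]$. User $i$ controls $x_i$ and observes only samples of $F_i$ at the current joint decision. We want to know for which maps such users can make their decisions converge to one solution. Two sources of the problem are the following.

*a) Continuous-strategy Nash games:* If $F_i$ is the partial gradient of an expected cost that is convex in $x_i$, then (1) describes the Nash equilibria. Convexity of the individual costs does not make $F$ monotone. Monotonicity can fail as soon as two users of a link weigh congestion differently (Section V).

*b) Multiuser stochastic optimization:* If $F$ is the gradient of a common objective, then (1) describes its stationary points. Here $F$ is monotone only when the objective is convex.

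Jiang and Xu [2] analyzed stochastic approximation for strongly monotone maps. Koshal, Nedić and Shanbhag [1] treated merely monotone maps, whose solutions need not be isolated. They observed that classical regularization requires a network-wide validation of each subproblem. They avoided it by reducing the regularization on a schedule fixed in advance, and obtained almost sure convergence to a single solution. This raises the question of how far validation can be avoided.

Later work on gradient-type schemes improves rates under monotonicity [3], or assumes pseudomonotonicity [4], variational stability [5] or an ordinal potential [6]. For gradient flows, bounded trajectories converge to a point when the objective is analytic or definable, but need not do so when it is merely smooth [7], [8]. We find a similar division for general maps, in which the negative side applies to every distributed algorithm.

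The closest methods come from learning in finite games. Foster and Young [9] introduced regret testing, in which a dissatisfied player resamples his strategy. Germano and Lugosi [10] annealed and localized this rule and proved almost sure convergence in generic finite games. They also proposed random payoff perturbations as a way to handle nongeneric games. Known impossibility results concern deterministic stationary dynamics [11], [12], or pure equilibria of finite games [13].

Our results are as follows. Throughout, the sets are compact and convex, and the errors are martingale differences with bounded conditional variance.

1) *Iterative Tikhonov search:* A single distributed scheme converges almost surely to a solution for every continuous map definable in a polynomially bounded o-minimal structure, and for every monotone Lipschitz map. The users need not know $N$, the class of the map, or any of its constants. In the definable case, a suitable choice of parameters gives an error that is eventually below $k^{-1/\ln\ln k}$ at iteration $k$. At the expense of this rate, the common iteration counter can be replaced by polynomially comparable private counters.

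2) *A matching impossibility result:* In every non-quasianalytic Denjoy–Carleman class, as defined in Section II, each distributed scheme fails to converge to a solution on some three-user game with convex costs. This holds with exact observations, unlimited memory and shared randomness. A centralized scheme, in contrast, converges for all Lipschitz maps.

Several ingredients are borrowed. Testing and local resampling come from [9], [10], and the use of a persistent searching state from [14]. Enlarging the set of dissatisfied users until they can solve their own subproblem is an argument of Yongacoglu, Arslan, Pavel and Yüksel [15]. Random anchors come from probability-one homotopy methods [16], and the normal map from Robinson [17]. The main new step on the positive side is Lemma 4. It shows that near a Tikhonov trajectory, any group of users can, by a small move, either solve its own subproblem or cause another user to join the search.

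Section II describes the model and states the main theorem. Section III analyzes the scheme, and Section IV proves the impossibility result. Section V applies the scheme to a rate allocation game, and Section VI concludes.

We write $\Pi$ for the Euclidean projection onto $K$, $\Pi_i$ for the projection onto $K_i$, and $\mathrm{SOL}(K,F)$ for the solution set. A set of users in a subscript selects the corresponding blocks of a vector or matrix. We abbreviate *almost surely* to *a.s.*

## II. Problem Description

Let $K_i\subset\mathbb R^{n_i}$ and $n=\sum_i n_i$. At iteration $k\ge0$, user $i$ plays $x_i^k\in K_i$ and observes

$$g_i^k=F_i(x^k)+w_i^k .$$

A *distributed scheme* consists of a random seed $\zeta$, which may be shared, and measurable rules

$$x_i^k=\Psi_{k,i}(\zeta,g_i^0,\dots,g_i^{k-1}). \tag{2}$$

The rules may depend on $K$ and on the class of maps under consideration, but not on $F$. Let $\mathcal F_k$ be generated by $w^0,\dots,w^{k-1}$ and by the random draws made up to the choice of $x^k$. Each new draw is independent of the past.

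**Assumption 1.** *(a) Each $K_i$ is nonempty, compact and convex.*

*(b) The map $F:K\to\mathbb R^n$ is Hölder continuous with some exponent $\gamma\in(0,1]$.*

*(c) For some $\sigma$, we have $\mathbb E[w^k\mid\mathcal F_k]=0$ and $\mathbb E[\|w^k\|^2\mid\mathcal F_k]\le\sigma^2$ a.s. for all $k$.*

A *weight sequence* is a positive sequence $M$ with $M_0=1\le M_1$ that is strongly log-convex, meaning that $M_j/j!$ is log-convex. Such a sequence is nondecreasing and log-convex, and it satisfies $M_jM_l\le M_{j+l}$. The *Denjoy–Carleman class* $C\{M\}$ consists of the maps that are smooth on a neighborhood of $[-1,1]^n$ and satisfy there, for some constant $A$,

$$\|\partial^\alpha F\|\le A^{|\alpha|+1}M_{|\alpha|}\qquad\text{for all multi-indices }\alpha .$$

The class is *quasianalytic* if its members are determined by their Taylor series at a point. By the Denjoy–Carleman theorem [18, Sec. 1.3], this is equivalent to

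$$\sum_{j\ge1}\frac{M_{j-1}}{M_j}=\infty. \tag{3}$$

**Theorem 1.** *For a weight sequence $M$, the following are equivalent.*

*(a) Condition (3) holds.*

*(b) For every $N$ and every choice of cubes $K_i=[-1,1]^{n_i}$, there is a distributed scheme whose iterates converge a.s. to a point of $\mathrm{SOL}(K,F)$, for every $F\in C\{M\}$ and all errors satisfying Assumption 1(c).*

*(c) For three users with $K_i=[-1,1]$ and exact observations, there is a distributed scheme with the following property. In every game with $F\in C\{M\}$ and costs convex in the users' own decisions, the law of $x^k$ converges weakly to a law carried by $\mathrm{SOL}(K,F)$.*

*Moreover, one scheme serves in (b) for all $M$ satisfying (3).*

Thus convergence is attainable for analytic maps ($M_j=j!$), and in no Gevrey class ($M_j=(j!)^s$ with $s>1$). For $M_j=j!\prod_{l=1}^j\ln^\beta(l+2)$ with $\beta\ge0$, it is attainable exactly when $\beta\le1$.

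Our convergence result is stated for o-minimal structures on the real field. Such a structure is a family of subsets of the spaces $\mathbb R^d$, called *definable*. It contains the semialgebraic sets and is closed under Boolean operations, products and projections, and its subsets of $\mathbb R$ are finite unions of points and intervals. A map is definable if its graph is. Definable sets are Borel, and any set described by a first-order formula in definable data is definable.

The structure is *polynomially bounded* if every definable function $\kappa:(0,1)\to\mathbb R$ satisfies $|\kappa(\varepsilon)|\le\varepsilon^{-l}$ near $0$ for some $l$. It is *exponentially bounded* if the same holds with the $l$-fold iterated exponential $\exp_l(1/\varepsilon)$ in place of $\varepsilon^{-l}$.

We use two known results. The first collects standard facts from [19, Sec. 4].

**Lemma 1.** *In an o-minimal structure the following hold.*

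*(a) A definable function on $(0,1)$ is monotone and $C^1$ on some interval $(0,\bar\varepsilon)$.*

*(b) A definable map $\mathbb R^n\to\mathbb R^n$ is $C^2$ outside a closed definable set of dimension less than $n$. The image of that set also has dimension less than $n$, and hence measure zero.*

*(c) A definable subset of $(0,1)\times\mathbb R^n$ with finite fibers is, over some interval $(0,\bar\varepsilon)$, a finite disjoint union of graphs of definable $C^1$ curves.*

*(d) If the structure is polynomially bounded, then continuous definable maps on compact sets are Hölder continuous.*

**Lemma 2.** *(a) [19], [20] The structure $\mathbb R_{\rm an}$ generated by the functions analytic near $[-1,1]^d$, restricted to these cubes, is o-minimal and polynomially bounded. Its extension $\mathbb R_{\rm an,exp}$ by the exponential function is o-minimal and exponentially bounded.*

*(b) (Rolin, Speissegger and Wilkie [21]) If a weight sequence satisfies (3), then the restrictions to $[-1,1]^n$ of the members of $C\{M\}$ are definable in a polynomially bounded o-minimal structure.*

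## III. Iterative Tikhonov Search Schemes

At the outset, user $i$ privately draws an *anchor* $a_i$ from a density on $\mathbb R^{n_i}$. He keeps a vector $y_i\in\mathbb R^{n_i}$, initially zero, and is at all times either *searching* or *settled*.

Time is divided into stages $m=1,2,\dots$. Stage $m$ has $2T_m$ rounds of $S_m$ iterations each. Its first $T_m$ rounds form the *local phase*, and the others form the *global phase*. We set

$$S_m=m^4T_m^3,\qquad r_m=m^{-2/3},\qquad \tau_{m,t}=\frac1m\Big(1+\frac t{T_m}\Big).$$

At the start of stage $m$, user $i$ records the center $z_i^m=y_i$ and becomes searching. In round $t=1,\dots,2T_m$ he takes the following steps.

1) If he is searching, he redraws $y_i$ uniformly from a ball. In the local phase this ball has center $z_i^m$ and radius $r_m$. In the global phase it has center $0$ and radius $m$. If he is settled, he keeps $y_i$.

2) He plays $x_i=\Pi_i y_i$ throughout the round. From the average $\bar g_i$ of his observations he forms
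$$\hat G_i=\bar g_i+\varepsilon_{m,i}(x_i-a_i)+y_i-x_i .$$

3) If $\|\hat G_i\|>\tau_{m,t}$, he *fails* the test and is searching in the next round. Otherwise he *passes*. A settled user who passes stays settled, and a searching user who passes settles with probability $1/2$.

We call this scheme ITS. As in [1], the users may choose their own regularization sequences, subject to a limited coordination requirement.

**Assumption 2.** *The parameter sequences are deterministic and satisfy the following.*

*(a) There is a nonincreasing sequence $\varepsilon_m\in(0,1]$ with $\varepsilon_m\to0$, $\varepsilon_m-\varepsilon_{m+1}=O(1/m)$ and $1/\varepsilon_m=m^{o(1)}$.*

*(b) For each $i$ there is $c_i>0$ with $\varepsilon_{m,i}=c_i\varepsilon_m+O(1/m)$.*

*(c) The positive integers $T_m$ satisfy $\ln T_m/\ln m\to\infty$.*

Part (b) permits $\varepsilon_{m,i}=c_i\varepsilon_{m+\eta_i}$, with a private weight $c_i$ and a private integer offset $\eta_i\ge0$.

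### A. Tikhonov Trajectories

Let $D$ and $D_m$ be the diagonal matrices whose $i$th blocks are $c_iI$ and $\varepsilon_{m,i}I$, respectively. Define the normal maps

$$G(\varepsilon,y)=F(\Pi y)+\varepsilon D(\Pi y-a)+y-\Pi y,$$
$$G^m(y)=F(\Pi y)+D_m(\Pi y-a)+y-\Pi y .$$

The vector $y-\Pi y$ is normal to $K$ at $\Pi y$. Hence $G(\varepsilon,y)=0$ implies that $\Pi y$ solves the variational inequality with map $F(x)+\varepsilon D(x-a)$. The vector $\hat G_i$ is an estimate of $G_i^m(y)$.

For fixed $a$, compactness of $K$ and Assumption 2 give a constant $C$ such that, for all $y$, all $m$ and all $\varepsilon\in[0,1]$,

$$\|G(\varepsilon,y)-y\|\le C,\qquad\|G^m(y)-y\|\le C, \tag{4}$$
$$\|G^m(y)-G(\varepsilon_m,y)\|\le C/m,\qquad\|G^{m+1}(y)-G^m(y)\|\le C/m. \tag{5}$$

Without monotonicity, the regularized problem may have several solutions. The next lemma shows that a random anchor makes all of them nondegenerate.

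**Lemma 3.** *Let $K$ be compact and convex, and let $F:K\to\mathbb R^n$ be continuous and definable in an o-minimal structure. For almost every $a$, there are definable $C^1$ curves $\varphi_1,\dots,\varphi_P$ on an interval $(0,\bar\varepsilon)$, with $P\ge1$, and a nonincreasing definable function $\kappa\ge1$ such that the following hold for $0<\varepsilon<\bar\varepsilon$.*

*(a) The zeros of $G(\varepsilon,\cdot)$ are the points $\varphi_j(\varepsilon)$. Their mutual distances are at least $1/\kappa(\varepsilon)$, and $\|\varphi_j'(\varepsilon)\|\le\kappa(\varepsilon)$.*

*(b) For all $y$, we have $\min_j\|y-\varphi_j(\varepsilon)\|\le\kappa(\varepsilon)\|G(\varepsilon,y)\|$.*

*(c) The Jacobian $J$ of $G(\varepsilon,\cdot)$ at $\varphi_j(\varepsilon)$ exists and satisfies $\|J\|,\|J^{-1}\|\le\kappa(\varepsilon)$. Moreover,*
$$\|G(\varepsilon,y)-J(y-\varphi_j(\varepsilon))\|\le\kappa(\varepsilon)\|y-\varphi_j(\varepsilon)\|^2\qquad\text{for all }y.$$

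*In addition, each curve has a limit $\varphi_j(0)$ as $\varepsilon\downarrow0$, and $\Pi\varphi_j(0)\in\mathrm{SOL}(K,F)$.*

*Proof:* Write $G(\varepsilon,y)=\varepsilon D(H_\varepsilon(y)-a)$, where

$$H_\varepsilon(y)=\Pi y+(\varepsilon D)^{-1}\big(F(\Pi y)+y-\Pi y\big).$$

This map is definable jointly in $(\varepsilon,y)$ and does not involve $a$. Call $y$ *regular* for $\varepsilon$ if $H_\varepsilon$ is $C^2$ near $y$ and has an invertible Jacobian at $y$. The set

$$W=\{(\varepsilon,H_\varepsilon(y)):\ 0<\varepsilon<1,\ y\text{ is not regular for }\varepsilon\}$$

is definable. By Lemma 1(b) and Sard's theorem, its section at each $\varepsilon$ has measure zero. By Fubini's theorem, the set $\{\varepsilon:(\varepsilon,a)\in W\}$ has measure zero for almost every $a$. Being definable, it is then finite. Fix such an $a$. For all small $\varepsilon$, every zero of $G(\varepsilon,\cdot)$ is regular, and hence isolated.

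By (4), the zeros lie in the ball of radius $C$, so they are finitely many. At least one exists, by Brouwer's theorem applied to $y\mapsto y-G(\varepsilon,y)$. Lemma 1(c) now provides the curves. They are bounded, so they have limits by Lemma 1(a). Continuity gives $G(0,\varphi_j(0))=0$, which proves the last assertion.

For each fixed small $\varepsilon$, the inequalities in (a)–(c) hold with some finite constant. Near the zeros this follows from regularity and Taylor's formula, and elsewhere it follows from continuity and (4). Let $\kappa(\varepsilon)$ be $1/\varepsilon$ plus the infimum of the admissible constants. This function is definable and tends to infinity as $\varepsilon\downarrow0$. By Lemma 1(a), it is nonincreasing after $\bar\varepsilon$ is reduced. ∎

### B. Almost Sure Convergence of Iterative Tikhonov Search

We treat three kinds of maps together.

**Assumption 3.** *One of the following holds.*

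*(a) $F:K\to\mathbb R^n$ is definable in a polynomially bounded o-minimal structure.*

*(b) $F:K\to\mathbb R^n$ is definable in an exponentially bounded o-minimal structure, and $\exp_l(1/\varepsilon_m)=m^{o(1)}$ for every $l$.*

*(c) $F$ is monotone and Lipschitz continuous.*

In case (a), continuity of $F$ already implies Assumption 1(b), by Lemma 1(d).

From now on we condition on the anchor $a$, which in cases (a) and (b) we take to be as in Lemma 3. Constants, and the meaning of "large $m$", may depend on the problem, the parameters and $a$. They do not depend on the rest of the sample path.

Put $\kappa_m=\kappa(\varepsilon_m)$ in cases (a) and (b), and $\kappa_m=1/\varepsilon_m$ in case (c). In every case,

$$\kappa_m=m^{o(1)}. \tag{6}$$

Call stage $m$ *well started* if $\|G^m(z^m)\|\le C_0/m$. By (5), we can choose $C_0$ so that stage $m+1$ is well started whenever $\|G_i^m(z^{m+1})\|\le4/m$ for all $i$.

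The difficulty is that settled users do not move. They may be frozen at a position where the others have no nearby solution, which would force a large step. The next lemma shows that in this situation the others can wake one of them.

**Lemma 4.** *Let Assumptions 1–3 hold and let $m$ be large. Let $U$ be a nonempty set of users, with complement $V$. Consider the alternative*

$$\|G_U^m(y_U^0,y_V)\|\le\frac1{4m}\qquad\text{or}\qquad\|G_j^m(y_U^0,y_V)\|>\frac5m\ \text{ for some }j\in V. \tag{7}$$

*(a) For every $y_V$, some $y_U^0$ with $\|y_U^0\|\le C$ satisfies (7).*

*(b) Suppose that stage $m$ is well started and $\|y_j-z_j^m\|\le r_m$ for all $j\in V$. Then some $y_U^0$ with $\|y_U^0-z_U^m\|\le r_m/2$ satisfies (7).*

*Proof:* (a) By (4) and Brouwer's theorem, $G_U^m(\cdot,y_V)$ has a zero of norm at most $C$.

(b) Write $z=z^m$. We may assume that the second part of (7) fails throughout the ball in question. Then

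$$\|G_V^m(z_U+d,y_V)\|\le5\sqrt N/m\qquad\text{whenever }\|d\|\le r_m/2. \tag{8}$$

If $V$ is empty, the terms involving $V$ below are omitted.

*Definable maps.* By (5) and Lemma 3(b), the center $z$ is within $O(\kappa_m/m)$ of a zero of $G(\varepsilon_m,\cdot)$. Let $J$ be the Jacobian at that zero. The map $G^m-G(\varepsilon_m,\cdot)$ has Lipschitz constant $O(1/m)$. Hence Lemma 3(c) gives, uniformly for $\|y-z\|\le\sqrt N r_m$,

$$G^m(y)=G^m(z)+J(y-z)+e(y),\qquad \|e(y)\|=O(\kappa_mr_m^2+r_m/m)=o(1/m). \tag{9}$$

Subtract the $V$-components of (9) at $(z_U+d,y_V)$ and at $(z_U,y_V)$. By (8), we obtain $\|J_{VU}d\|=O(1/m)$ for all $\|d\|\le r_m/2$. Therefore

$$\|J_{VU}\|=O(m^{-1/3}).$$

Let $\tilde J$ be $J$ with the block $J_{VU}$ replaced by zero. Since $\kappa_mm^{-1/3}\to0$, the matrix $\tilde J$ is invertible and $\|\tilde J^{-1}\|\le2\kappa_m$. It is block triangular, so $J_{UU}$ and $J_{VV}$ are invertible, with inverses of norm at most $2\kappa_m$.

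Relations (8) and (9) at $d=0$, together with $\|G^m(z)\|\le C_0/m$, give $\|J_{VV}(y_V-z_V)\|=O(1/m)$. Hence

$$\|y_V-z_V\|=O(\kappa_m/m). \tag{10}$$

Now set

$$y_U^0=z_U-J_{UU}^{-1}\big(G_U^m(z)+J_{UV}(y_V-z_V)\big).$$

Then $\|y_U^0-z_U\|=O(\kappa_m^3/m)$, which is at most $r_m/2$ for large $m$ by (6). By (9), we have $\|G_U^m(y_U^0,y_V)\|=o(1/m)$. This is the first part of (7).

*Monotone maps.* Let $\Gamma$ be the normal map of a $\mu$-strongly monotone, $L$-Lipschitz map on a closed convex set. Let $x,x'$ be the projections of $y,y'$. Monotonicity of the normal cone gives $(\Gamma(y)-\Gamma(y'))^T(x-x')\ge\mu\|x-x'\|^2$. The definition of $\Gamma$ gives $\|y-y'\|\le\|\Gamma(y)-\Gamma(y')\|+(1+L)\|x-x'\|$. Together,

$$\|y-y'\|\le\Big(1+\frac{1+L}\mu\Big)\|\Gamma(y)-\Gamma(y')\|. \tag{11}$$

This applies, with a factor $O(\kappa_m)$, to both $G_V^m(z_U,\cdot)$ and $G_U^m(\cdot,y_V)$. Applied to the first map at $y_V$ and $z_V$, it yields (10) by (8). Lipschitz continuity then gives $\|G_U^m(z_U,y_V)\|=O(\kappa_m/m)$. Applied to the second map, it shows that the zero from part (a) is within $O(\kappa_m^2/m)\le r_m/2$ of $z_U$. ∎

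We next show that the random draws find these points.

**Lemma 5.** *Let Assumptions 1–3 hold. Almost surely, for all sufficiently large $m$, stage $m$ is well started and no user redraws during its global phase.*

*Proof:* Call a round of stage $m$ *accurate* if $\|\hat G-G^m(y)\|\le1/(2mT_m)$. The estimation error is an average of $S_m$ martingale differences. By Chebyshev's inequality, stage $m$ contains an inaccurate round with probability at most

$$2T_m\cdot\frac{\sigma^2(2mT_m)^2}{S_m}=\frac{8\sigma^2}{m^2}. \tag{12}$$

Suppose that all rounds of a stage are accurate and that all users are settled after some round. Then all of them passed in that round. As long as $y$ is unchanged, later estimates differ from that round's estimates by at most $1/(mT_m)$, while the threshold has risen by at least this amount. So all users stay settled to the end of the stage. Since $\tau_{m,t}\le3/m$, we also have $\|G_i^m(z^{m+1})\|\le4/m$ for all $i$, and the next stage is well started.

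Now consider a global phase, or the local phase of a well-started stage, with $m$ large. Let $U$ be the set of searching users at the start of a round. Call the round *productive* if at least one of the following occurs:

- $U$ is empty, or the round is inaccurate;
- after the round, the set of searching users is empty or strictly contains $U$.

We bound from below the probability of a productive round, given the past. Suppose that $U$ is nonempty, and take $y_U^0$ from Lemma 4. With probability at least $m^{-C_1}$, for a constant $C_1$, the new draw $y_U$ lies within $m^{-2/\gamma}$ of $y_U^0$. By Hölder continuity, $G^m$ changes by $O(m^{-2})$ over that distance. On this event,

$$\|G_U^m(y)\|\le\frac1{2m}\qquad\text{or}\qquad\|G_j^m(y)\|>\frac4m\ \text{ for some }j\in V. \tag{13}$$

Condition further on the observations of the round, and suppose that it is accurate. If some user in $V$ fails, then with probability at least $2^{-N}$ no user in $U$ settles, and the searching set grows. If no user in $V$ fails, the second part of (13) is impossible. Then every user in $U$ passes, and with probability at least $2^{-N}$ all of them settle. So each round is productive with conditional probability at least $\pi_m=2^{-N}m^{-C_1}$.

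Suppose that all rounds of the stage are accurate and that some user is still searching at the end of the phase. Then the searching set was nonempty throughout the phase. It cannot grow $N$ times in succession, so no $N$ consecutive rounds were all productive. The probability of this is at most

$$(1-\pi_m^N)^{\lfloor T_m/N\rfloor}. \tag{14}$$

The bounds (12) and (14) are summable in $m$, the latter by Assumption 2(c). By the Borel–Cantelli lemma, a.s. every late stage is accurate and ends with all users settled. Hence every late stage is well started. By (14) for the local phase, every late stage then has all users settled before its global phase begins, and they remain so. ∎

**Proposition 1.** *Let Assumptions 1–3 hold. Then the iterates of ITS converge a.s. to a random point $x^*\in\mathrm{SOL}(K,F)$. Under Assumption 3(a), there is a.s. an exponent $\theta>0$ such that $\|x^k-x^*\|=O(\varepsilon_m^\theta)$, where $m$ is the stage containing iteration $k$.*

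*Proof:* By Lemma 5, a.s. every vector $y$ used in a late stage $m$ satisfies

$$\|y-z^m\|\le\sqrt N r_m. \tag{15}$$

In particular, this holds for $y=z^{m+1}$.

Suppose that $F$ is definable. By (5) and Lemma 3(b), there is an index $j_m$ with $\|z^m-\varphi_{j_m}(\varepsilon_m)\|=O(\kappa_m/m)$. By Lemma 3(a) and Assumption 2(a), each curve moves by $O(\kappa_{m+1}/m)$ between $\varepsilon_m$ and $\varepsilon_{m+1}$. Combining these bounds with (15) and (6), we get

$$\|\varphi_{j_{m+1}}(\varepsilon_{m+1})-\varphi_{j_m}(\varepsilon_{m+1})\|=O(m^{-2/3}).$$

For large $m$, this is less than the separation $1/\kappa_{m+1}$ between distinct curves. Hence $j_m$ is eventually equal to a fixed index $j$. With $x^*=\Pi\varphi_j(0)$, nonexpansiveness of $\Pi$ gives

$$\|x^k-x^*\|\le O(r_m)+\|\varphi_j(\varepsilon_m)-\varphi_j(0)\|\to0 .$$

In the polynomially bounded case, $\varphi_j$ is Hölder continuous on $[0,\bar\varepsilon/2]$ by Lemma 1(d). The rate follows, because $r_m$ decays faster than every power of $\varepsilon_m$.

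Suppose now that $F$ is monotone and Lipschitz. Then $G(\varepsilon,\cdot)$ has a unique zero $\varphi(\varepsilon)$, and (5), (11) and (15) give $\|x^k-\Pi\varphi(\varepsilon_m)\|\to0$. It remains to see that $x(\varepsilon)=\Pi\varphi(\varepsilon)$ converges, for which we argue as in [1].

For any solution $\bar x$, monotonicity gives $(\bar x-x(\varepsilon))^TD(x(\varepsilon)-a)\ge0$. So $x(\varepsilon)$ is no farther from $a$ than $\bar x$ is, in the norm induced by $D$. Every accumulation point of $x(\varepsilon)$ as $\varepsilon\downarrow 0$ is a solution. It must therefore be the unique point of the closed convex set $\mathrm{SOL}(K,F)$ nearest to $a$ in that norm. ∎

The common iteration counter is not essential. Suppose that user $i$ acts and observes only at a deterministic infinite set of iterations, and holds his decision in between. He knows only the number $\ell_i(k)$ of times he has acted up to iteration $k$.

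Number the rounds consecutively by $\rho=1,2,\dots$. Fix increasing integers $\nu_l\ge2$ such that $\ln\nu_{l+1}/\ln\nu_l\to\infty$ and $\nu_{3\rho+2}-\nu_{3\rho+1}$ is at least the sample size $S_m$ of round $\rho$. User $i$ plays round $\rho$ while $\nu_{3\rho}\le\ell_i<\nu_{3\rho+3}$. He averages his first $S_m$ observations with $\ell_i\ge\nu_{3\rho+1}$, and takes step 3 at the end of the round.

**Corollary 1.** *Let Assumptions 1–3 hold. Suppose that for some $B$, unknown to the users, $\ell_i(k)\le\ell_j(k)^B$ for all $i,j$ and all large $k$. Then this version of ITS converges a.s. to a solution.*

*Proof:* For large $\rho$, the inequalities $\nu_{3\rho+1}\le\ell_i<\nu_{3\rho+2}$ imply $\nu_{3\rho}<\ell_j<\nu_{3\rho+3}-1$ for every $j$. Thus all observations used in round $\rho$ are taken at the same joint decision, after all the redraws of that round and before all its coin tosses. The proof of Lemma 5 applies to the history of draws, coin tosses and used observations, with (12) multiplied by $N$. By the proof of Proposition 1, each user's sequence of decisions converges to his component of one solution. ∎

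We conclude this section with examples of parameter sequences.

**Lemma 6.** *Let $b_m=(\ln\ln(m+15))^{1/3}$, $T_m=\lceil m^{b_m}\rceil$ and $\varepsilon_{m,i}=c_i\varepsilon_m$.*

*(a) The choice $\varepsilon_m=(m+15)^{-1/b_m}$ satisfies Assumption 2. Under Assumptions 1 and 3(a), ITS with a common counter then satisfies, a.s., $\|x^k-x^*\|\le k^{-1/\ln\ln k}$ for all sufficiently large $k$.*

*(b) Let $\log^*j$ be the number of logarithms needed to bring $j$ to at most $1$. The choice $\varepsilon_m=\frac1m\sum_{j=1}^m1/\log^*(j+1)$ satisfies Assumption 2 and the growth condition in Assumption 3(b).*

*Proof:* (a) For $s\ge16$, the function $\ln s/(\ln\ln s)^{1/3}$ has derivative in $(0,1/s]$. It tends to infinity and is $o(\ln s)$. This gives Assumption 2(a), and the other parts are immediate.

An iteration $k$ in a late stage $m$ satisfies $m\le k\le2m^5T_m^4$. Hence $\ln k\le5b_m\ln m$ and $b_m\le b_k$, so that $\varepsilon_m^\theta\le k^{-\theta/(5b_k^2)}$. The claim follows from Proposition 1, since $b_k^2=o(\ln\ln k)$.

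(b) The sequence consists of the running averages of a nonincreasing null sequence in $(0,1]$. It is therefore nonincreasing, tends to zero, and has differences at most $1/m$. Also $1/\varepsilon_m\le\log^*(m+1)$, which grows more slowly than every iterated logarithm. ∎

## IV. Limits of Distributed Schemes

### A. Non-Quasianalytic Classes

In this subsection $M$ is a weight sequence that violates (3). Let $\mathcal E$ be the Banach space of smooth functions on $(-2,2)^d$, with $d$ clear from the context, for which

$$\|f\|_M=\sup_{\alpha,x}\frac{|\partial^\alpha f(x)|}{2^{|\alpha|}M_{|\alpha|}}<\infty .$$

It is contained in $C\{M\}$ and contains the polynomials. Since $M$ is nondecreasing, $\mathcal E$ contains the primitives of its univariate members. Since $M_jM_l\le M_{j+l}$, it contains $f(u)g(v)$ whenever it contains $f$ and $g$.

**Lemma 7.** *For every open set $O\subset(-2,2)$, some nonnegative $\psi_O\in\mathcal E$ is positive exactly on $O$.*

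*Proof:* We use [18, Theorem 1.3.5]. If $d_0\ge d_1\ge\dots>0$ is summable, then the infinite convolution of the uniform densities on $[0,d_j]$ is a smooth density $f$, supported in $[0,\sum_jd_j]$, with $|f^{(j)}|\le2^j/(d_0\cdots d_j)$.

Take $d_0=\delta$ and $d_j=\min\{\delta,M_{j-1}/M_j\}$ for $j\ge1$. Only finitely many $d_j$ differ from $M_{j-1}/M_j$, so $f$ and its translates belong to $\mathcal E$. Moreover, $\sum_jd_j\to0$ as $\delta\to0$.

So for each point of $O$, some such translate is positive at that point and supported in $O$. The positivity sets of countably many translates cover $O$. Add these translates with sufficiently small positive weights. ∎

Consider three users with decisions $(u,v,s)\in[-1,1]^3$. Let $\mathcal G$ be the family of maps

$$F(u,v,s)=\big(h(u),\,p(u,v),\,q(u,v)\big),\qquad h,p,q\in\mathcal E, \tag{16}$$

where $h$ is nondecreasing and $p$ is nondecreasing in $v$. These maps come from the costs $\int_0^uh$, $\int_0^vp(u,\cdot)$ and $s\,q(u,v)$. Each cost is convex in its user's decision.

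The idea is that user 2 must choose a point in an interval of equally good decisions, without knowing its effect on user 3. A small late change in his problem forces him to move slightly, and this sends user 3 from one endpoint to the other. User 1 serves to conceal each change until the desired time.

**Proposition 2.** *Let the weight sequence $M$ violate (3).*

*(a) For every distributed scheme with exact observations, there is $F\in\mathcal G$ for which the law of $x^k$ does not converge weakly to a law carried by $\mathrm{SOL}(K,F)$.*

*(b) The same holds for two users and maps $(p(v),q(v))$, with $p,q\in\mathcal E$ and $p$ nondecreasing, if the errors are i.i.d. $\mathcal N(0,\sigma^2I)$ with $\sigma>0$ and independent of $\zeta$.*

*Proof:* (a) Suppose that some scheme has this convergence property for all $F\in\mathcal G$. We run it on different maps with the same seed. By (2) and (16), the sequence $u^k$ depends only on $\zeta$ and $h$, and the sequence $v^k$ does not depend on $q$.

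*Step 1: a root that is rarely played.* We construct $h\in\mathcal E$ with $h'\ge1/2$ and a root $u^*\in(-1/2,1/2)$ such that

$$\mathbb P\{u^k=u^*\text{ for some }k\}\le1/20. \tag{17}$$

Start with $h_0(u)=u$, its root $u_0^*=0$, and $O_0=(-1/2,1/2)$. Suppose that $h_j$ has a root $u_j^*$ in the open interval $O_j$. For $c\in O_j$, the function

$$h_j-\frac{h_j(c)}{\psi_{O_j}(c)}\,\psi_{O_j}$$

vanishes at $c$, and it tends to $h_j$ in $\mathcal E$ as $c\to u_j^*$.

Write $u^k(h_j)$ for the iterates under $h_j$. Choose $c=u_{j+1}^*$ so that it is not an atom of $u^j(h_j)$, and so that the resulting function $h_{j+1}$ satisfies $\|h_{j+1}-h_j\|_M\le2^{-j-3}/M_1$. Then choose an open interval $O_{j+1}\ni u_{j+1}^*$, with closure in $O_j$, such that

$$\mathbb P\{u^j(h_j)\in O_{j+1}\}\le2^{-j-1}/20 .$$

Let $A_j$ be the event that $u^k(h_j)\in O_j$ for some $k<j$. Outside $A_j$, every function that equals $h_j$ off $O_j$ produces the same iterates $u^0,\dots,u^j$. Hence $A_{j+1}\subset A_j\cup\{u^j(h_j)\in O_{j+1}\}$. Since $A_0$ is empty, $\mathbb P(A_j)\le1/20$ for all $j$.

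The limit $h=\lim_jh_j$ belongs to $\mathcal E$, satisfies $h'\ge1/2$, and equals $h_j$ off $O_j$. Any accumulation point $u^*$ of the roots $u_j^*$ is a root of $h$ and lies in every $O_j$. Outside $A_j$, none of $u^0(h),\dots,u^{j-1}(h)$ equals $u^*$. Letting $j\to\infty$ proves (17). We keep this $h$ from now on.

*Step 2: alternating incentives.* We construct nested closed intervals $I_l$ of positive length, nested open intervals $Q_l\ni u^*$, increasing times $k_l$, and functions $p_l,q_l\in\mathcal E$. Each $p_l$ will be nondecreasing in $v$, and

$$\{v\in[-1,1]:p_l(u^*,v)=0\}=I_l,\qquad q_l(u^*,\cdot)=0\ \text{ on }I_l. \tag{18}$$

Start with $I_0=[-1,1]$, $Q_0=(-2,2)$, $k_0=1$ and $p_0=q_0=0$.

Given the objects with index $l$, let $\lambda_l$ be the limit law of $v^k$ under $(h,p_l,0)$. Among twenty disjoint closed subintervals of $I_l$ of positive length, choose one, $I_{l+1}$, with $\lambda_l(I_{l+1})\le1/20$. By Lemma 7, take $\chi_l\ge0$ in $\mathcal E$ that vanishes exactly on $I_{l+1}$. Put

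$$q_{l+1}(u,v)=q_l(u,v)-(-1)^l\eta_l\,\psi_{Q_l}(u)\chi_l(v),$$

where $\eta_l>0$ is so small that the increment has norm at most $2^{-l}$.

Consider $F^l=(h,p_l,q_{l+1})\in\mathcal G$. By (18), each of its solutions has $u=u^*$ and $v\in I_l$. If also $v\notin I_{l+1}$, then $s=(-1)^l$. The limit law of $v^k$ under $F^l$ is still $\lambda_l$. So the limit law of $x^k$ gives mass at least $19/20$ to $\{s=(-1)^l\}$, and there is $k_{l+1}>k_l$ with

$$\mathbb P\{(-1)^ls^{k_{l+1}}>1/2\}\ge9/10\qquad\text{under }F^l. \tag{19}$$

By (17), we can choose $Q_{l+1}\subset Q_l$ so small that

$$\mathbb P\{u^k\in Q_{l+1}\text{ for some }k\le k_{l+1}\}\le1/10. \tag{20}$$

Let $X_l$ be the primitive of $\chi_l$ that vanishes on $I_{l+1}$. Put

$$p_{l+1}(u,v)=p_l(u,v)+\eta_l'\,\psi_{Q_{l+1}}(u)X_l(v),$$

with $\eta_l'>0$ chosen so that the increment again has norm at most $2^{-l}$. The function $X_l$ is nondecreasing, negative to the left of $I_{l+1}$ and positive to its right. Hence (18) holds for $l+1$.

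*Step 3: the limit game.* The map $F=(h,\lim_lp_l,\lim_lq_l)$ belongs to $\mathcal G$. It equals $F^l$ wherever $u\notin Q_{l+1}$. By (20), the runs under $F$ and $F^l$ agree up to time $k_{l+1}$ with probability at least $9/10$. By (19),

$$\mathbb P\{(-1)^ls^{k_{l+1}}>1/2\}\ge4/5\qquad\text{under }F,\text{ for every }l.$$

A weak limit would give mass at least $4/5$ to each of the disjoint closed sets $\{s\ge1/2\}$ and $\{s\le-1/2\}$. This is a contradiction.

(b) Omit user 1, Step 1 and the factors $\psi_{Q_l}$. For two maps $F$ and $F'$, the laws of $(\zeta,g^0,\dots,g^{k-1})$ have relative entropy at most $k\sup\|F-F'\|^2/(2\sigma^2)$. By Pinsker's inequality, their total variation distance is at most $\sqrt k\,\sup\|F-F'\|/(2\sigma)$.

In Step 2, require in addition that each increment with index $l$ has norm at most $2^{-l}\sigma/(20\sqrt k)$, where $k$ is the latest time chosen so far. Then $\sup\|F-F^l\|\le\sigma/(5\sqrt{k_{l+1}})$. So the laws of $x^{k_{l+1}}$ under $F$ and $F^l$ are within $1/10$ in total variation, and Step 3 applies. ∎

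The same proof applies if convergence is required only of estimates that the users compute from the seed and their own observations, such as averaged iterates. One reads $v^k$ and $s^k$ as these estimates.

*Proof of Theorem 1:* If (3) holds, Lemma 2(b) and Proposition 1 show that ITS has property (b). Its parameters do not depend on $M$. Clearly (b) implies (c). By Proposition 2(a), (c) implies (3). ∎

### B. Comparison with Centralized Schemes

The obstruction disappears if a candidate point can be validated over the whole network.

**Proposition 3.** *Let Assumptions 1(a) and 1(c) hold, and suppose that the users pool their observations. Then one scheme converges a.s. to a solution for every Lipschitz map $F$, without knowledge of the Lipschitz constant $L$ or of $\sigma$.*

*Proof:* We use a standard depth-first search. The residual $R(x)=\|x-\Pi(x-F(x))\|$ is $(2+L)$-Lipschitz and vanishes exactly on the nonempty set $\mathrm{SOL}(K,F)$.

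For each $d\ge1$, fix a finite $2^{-d}$-net of $K$. Form a tree whose nodes of depth $d$ are the sequences $(z_1,\dots,z_d)$ of points of successive nets with $\|z_j-z_{j+1}\|\le2^{1-j}$. Let $P_d$ be the number of these nodes.

Run number $l$ explores the tree depth first. On reaching a node, it plays $z_d$ for $8^dP_d$ iterations and estimates $R(z_d)$ from the average observation. It discards the node and its descendants if the estimate exceeds $l2^{-d}$. If the run terminates, run $l+1$ begins.

In any run, Chebyshev's inequality shows that some estimate at depth $d$ has error above $t2^{-d}$ with probability at most $2^{-d}\sigma^2/t^2$. The net points nearest to a fixed solution form an infinite branch. Taking $t=l/2$, we see that for $l\ge2(2+L)$, run $l$ terminates with probability at most $4\sigma^2/l^2$. So a.s. some run never terminates.

For each $d$, that run eventually stays below a single node of depth $d$, and hence within $2^{2-d}$ of its point $z_d$. The iterates therefore converge. Taking $t=1$ and using the Borel–Cantelli lemma, we get $R(z_d)\le(l+1)2^{-d}$ for these nodes when $d$ is large. So the limit is a solution. ∎

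## V. Case Study

We verify the hypotheses of Proposition 1 for a nonmonotone variant of the rate allocation game in [1]. User $i$ selects a rate $x_i\in[0,\bar x_i]$. Let $A_{li}=1$ if his route uses link $l$, and $A_{li}=0$ otherwise. The load on link $l$ is $s_l=\sum_jA_{lj}x_j$, and the cost of user $i$ is

$$\mathbb E\Big[-\xi_i\ln(1+x_i+\omega_i)+\sum_lA_{li}\varsigma_{li}\big(x_is_l+(s_l-C_l)_+^2\big)\Big].$$

Here $\xi_i$ and $\omega_i$ are independent and uniform on $[0,10]$ and $[0,1]$. Each capacity $C_l$ is uniform on a compact interval of positive numbers. The weights $\varsigma_{li}\ge0$ are specific to the user. Then

$$F_i(x)=-5\ln\frac{2+x_i}{1+x_i}+\sum_lA_{li}\varsigma_{li}\big(s_l+x_i+2\,\mathbb E(s_l-C_l)_+\big).$$

For two users on one link, with weights $1$ and $100$, the Jacobian at the origin is

$$\begin{pmatrix}4.5&1\\100&202.5\end{pmatrix}.$$

Its symmetric part has a negative determinant, so $F$ is not monotone.

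For every network and all weights, however, the first term of $F_i$ is analytic near $K$, and the second is continuous and piecewise polynomial. Thus $F$ is definable in $\mathbb R_{\rm an}$, and the sampled gradients are bounded. With independent samples, ITS converges a.s. to a single Nash equilibrium.

More generally, suppose that the integrands $f_i(x,\xi)$ are integrable in $\xi$, and that they, the set $K$ and the density of $\xi$ are definable in $\mathbb R_{\rm an}$. Cluckers and Miller [22] show that such integrals are sums of products of $\mathbb R_{\rm an}$-definable functions and their logarithms. Hence $F$ is definable in $\mathbb R_{\rm an,exp}$. If Assumption 1 holds, Proposition 1 applies with the parameters of Lemma 6(b).

## VI. Concluding Remarks

We have studied when users who see only their own noisy component of a map can converge to a single solution of a Cartesian variational inequality over compact convex sets. For definable maps, Tikhonov regularization with private random anchors produces finitely many nondegenerate trajectories. When the structure is polynomially or exponentially bounded, the users can follow one of them without communication. Among the Denjoy–Carleman classes considered here, this covers exactly those in which any distributed scheme can succeed.

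The results have two limitations. The scheme may have extremely long transients, and its guarantees are asymptotic. Exponential query lower bounds for fixed points [23] suggest that efficiency cannot be expected in this generality. Also, Proposition 2 rules out convergence to a single solution, but says nothing against convergence of the distance to the solution set.

## References

[1] J. Koshal, A. Nedić, and U. V. Shanbhag, "Regularized iterative stochastic approximation methods for stochastic variational inequality problems," *IEEE Transactions on Automatic Control*, vol. 58, 2013.

[2] H. Jiang and H. Xu, "Stochastic approximation approaches to the stochastic variational inequality problem," *IEEE Transactions on Automatic Control*, vol. 53, 2008.

[3] J.-H. Kim and A. Alacaoglu, "Improving the last-iterate guarantees of anytime algorithms for stochastic monotone variational inequalities," arXiv:2609.15257, 2026.

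[4] A. N. Iusem, A. Jofré, R. I. Oliveira, and P. Thompson, "Extragradient method with variance reduction for stochastic variational inequalities," *SIAM Journal on Optimization*, vol. 27, 2017.

[5] P. Mertikopoulos and Z. Zhou, "Learning in games with continuous action sets and unknown payoff functions," *Mathematical Programming*, vol. 173, 2019.

[6] A. Barakat, "Learning in continuous games from pairwise preference feedback," arXiv:2610.05428, 2026.

[7] K. Kurdyka, "On gradients of functions definable in o-minimal structures," *Annales de l'Institut Fourier*, vol. 48, 1998.

[8] P.-A. Absil, R. Mahony, and B. Andrews, "Convergence of the iterates of descent methods for analytic cost functions," *SIAM Journal on Optimization*, vol. 16, 2005.

[9] D. P. Foster and H. P. Young, "Regret testing: Learning to play Nash equilibrium without knowing you have an opponent," *Theoretical Economics*, vol. 1, 2006.

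[10] F. Germano and G. Lugosi, "Global Nash convergence of Foster and Young's regret testing," *Games and Economic Behavior*, vol. 60, 2007.

[11] S. Hart and A. Mas-Colell, "Uncoupled dynamics do not lead to Nash equilibrium," *American Economic Review*, vol. 93, 2003.

[12] J. Milionis, C. Papadimitriou, G. Piliouras, and K. Spendlove, "An impossibility theorem in game dynamics," *Proceedings of the National Academy of Sciences*, vol. 120, 2023.

[13] Y. Babichenko, "Completely uncoupled dynamics and Nash equilibria," *Games and Economic Behavior*, vol. 76, 2012.

[14] H. P. Young, "Learning by trial and error," *Games and Economic Behavior*, vol. 65, 2009.

[15] B. Yongacoglu, G. Arslan, L. Pavel, and S. Yüksel, "Paths to equilibrium in games," arXiv:2403.18079, 2024.

[16] S.-N. Chow, J. Mallet-Paret, and J. A. Yorke, "Finding zeroes of maps: Homotopy methods that are constructive with probability one," *Mathematics of Computation*, vol. 32, 1978.

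[17] S. M. Robinson, "Normal maps induced by linear transformations," *Mathematics of Operations Research*, vol. 17, 1992.

[18] L. Hörmander, *The Analysis of Linear Partial Differential Operators I*, 2nd ed., Springer, 1990.

[19] L. van den Dries and C. Miller, "Geometric categories and o-minimal structures," *Duke Mathematical Journal*, vol. 84, 1996.

[20] L. van den Dries and C. Miller, "On the real exponential field with restricted analytic functions," *Israel Journal of Mathematics*, vol. 85, 1994.

[21] J.-P. Rolin, P. Speissegger, and A. J. Wilkie, "Quasianalytic Denjoy–Carleman classes and o-minimality," *Journal of the American Mathematical Society*, vol. 16, 2003.

[22] R. Cluckers and D. J. Miller, "Stability under integration of sums of products of real globally subanalytic functions and their logarithms," *Duke Mathematical Journal*, vol. 156, 2011.

[23] M. D. Hirsch, C. H. Papadimitriou, and S. A. Vavasis, "Exponential lower bounds for finding Brouwer fixed points," *Journal of Complexity*, vol. 5, 1989.
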